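\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\He}{He}

\title{\bf Output-Feedback Synthesis for Dissipativity from Noisy
Input-State Data beyond Time-Invariant Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study output-feedback control of an unknown discrete-time
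linear system from noisy input-state data. The goal is dissipativity of all
systems consistent with the data, for a quadratic supply rate that is concave
in the output. Kristovi\'c, Joki\'c and Lazar gave an exact condition for
full-rank data, linear time-invariant (LTI) controllers and a constant
quadratic storage function. We give an exact condition for data of any rank
and for nonlinear time-varying controllers of any order. The storage function
is common to all consistent systems and may vary in time. It must have a
quadratic lower bound and a second-order expansion at the origin whose plant
block is bounded in time. The condition is that, for some period $T$, a cycle
of linear matrix inequalities parametrized by $T$ scalars is feasible. It
yields a periodic linear controller, and $T=1$ is the known result. A
corresponding $H_2$ result holds for linear time-varying controllers. On a
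family of second-order examples, period two tolerates a noise bound larger by
an arbitrarily large factor than any LTI controller does, and every period
solves instances that no shorter period solves.
\end{abstract}

\section{INTRODUCTION}

In this paper we ask when noisy input-state data suffice to design an
output-feedback controller that makes every system consistent with the data
dissipative. The plant is linear and time-invariant (LTI), but we do not
require this of the controller. We work in the informativity framework
\cite{vW20}.

Exact conditions for state feedback from noisy data follow from the matrix
S-lemma \cite{vW22,vW23} or from Petersen's lemma \cite{BDT}. The closest work
to ours is that of Kristovi\'c, Joki\'c and Lazar \cite{KJL} on dynamic output
feedback. For full-rank data, their Theorem~IV.1 characterizes the existence
of a full-order LTI controller with a common constant quadratic storage
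function. The condition is a linear matrix inequality (LMI) parametrized by
one scalar. The sequels \cite{KJL2,KJL3} treat input-output data, again with
LTI controllers and constant quadratic storage functions.

One might expect that nothing is lost by these restrictions. For one
norm-bounded uncertainty, nonlinear state feedback does not improve quadratic
stabilizability \cite{RK}. Time-varying controllers do not improve the
stability margin against unstructured dynamic uncertainty \cite{KGP}. On the
other hand, periodic controllers can improve gain margins \cite{KPT,FG}, and
they reduce conservatism in state feedback for polytopic systems \cite{EPA}.
These results do not determine what general output-feedback controllers can
achieve in the setting of \cite{KJL}. Our contributions are the following.
\begin{enumerate}
\item Theorem~\ref{thm:main} extends \cite[Thm.~IV.1]{KJL} to nonlinear,
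possibly discontinuous, time-varying controllers of any order, and to all
common storage functions that are \emph{regular} in the sense of
Section~II-A. The exact condition is a periodic form of the inequality in
\cite{KJL}. Lemmas~\ref{lem:set} and~\ref{lem:rank} remove the rank
assumptions of \cite{KJL}. Theorem~\ref{thm:h2} treats $H_2$ performance for
linear time-varying controllers.
\item The extension can make an arbitrarily large difference. In
Theorem~\ref{thm:ex}, no LTI controller even stabilizes all consistent systems
once the noise bound reaches $\rho$, a plant parameter that can be arbitrarily
small. This limits every LTI design method, including those with
system-dependent storage functions or dynamic multipliers. With well-excited
state data, our condition with period $T\ge2$ certifies a finite $\ell_2$-gain
for every noise bound below $2^{-T/(T-1)}$. The limit $1/2$ is optimal for
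common storage functions of any shape. Proposition~\ref{prop:rec} describes a
general class of problems with the same mechanism.
\item For $H_\infty$ control with a scalar disturbance that has no direct
feedthrough, one scalar parameter can be eliminated
(Proposition~\ref{prop:less}). The line search of \cite{KJL} is then
unnecessary for $T=1$, and period two needs only one search parameter.
\end{enumerate}

We use the projection lemma \cite{GA} and the change of variables of
\cite{SGC}. LMI synthesis for known time-varying and periodic plants is
developed in \cite{DL}, so the sufficiency of our condition follows familiar
lines. The main point is necessity. A nonlinear controller may use a different
S-procedure multiplier for each measurement, and we show that one multiplier
per time step is enough. The idea that periodic control can circumvent a zero
close to an unstable pole comes from \cite{KPT,FG}, and our bound for LTI
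controllers uses the conformal mapping argument of \cite{KT}.

\subsubsection*{Notation}
We write $|v|$ for the Euclidean norm, $|v|_P^2=v^\top Pv$, and $\|M\|$ for
the spectral norm. For $P\succ0$, $\|M\|_P$ is the norm induced by
$|\cdot|_P$. The pseudo-inverse is $M^\dagger$, $\He M=M+M^\top$, and $\col$
stacks its arguments. Blocks determined by symmetry are marked by $\star$. For
a quadratic form $f$, $f\succ0$ means that $f$ is positive definite on its
domain.

\section{Preliminaries}

\subsection{Dissipativity}
As in \cite{KJL}, the supply rate is
\begin{equation}\label{eq:supply}
s(w,z)=-w^\top Qw-2w^\top Sz-z^\top Rz,\qquad Q=Q^\top,\quad R\succeq0 .
\end{equation}
The \emph{$H_\infty$ supply} with level $\gamma>0$ is $\gamma^2|w|^2-|z|^2$.

The closed-loop state at time $t$ is $\xi=\col(x,x_c)$, where
$x\in\mathbb R^n$ is the plant state and $x_c\in\mathbb R^{n_t}$ is the
controller state. We call a storage function $(V_t)_{t\ge0}$ \emph{regular} if
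there are numbers $c_t>0$, $c>0$ and symmetric matrices $P_t$ such that, for
each $t$,
\begin{equation}\label{eq:reg}
V_t(\xi)\ge c_t|\xi|^2\ \text{ for all }\xi,\qquad
V_t(\xi)=|\xi|_{P_t}^2+o(|\xi|^2)\ \text{ as }\xi\to0,
\end{equation}
and the leading $n\times n$ block of $P_t$ is at most $cI$. Note that
$P_t\succ0$. For example, a time-invariant $C^2$ function that vanishes at the
origin and has a positive definite quadratic lower bound is regular.

\subsection{Two lemmas on quadratic forms}
Yuan's lemma \cite{Yuan} states that if $f_0,f_1$ are quadratic forms on a
finite-dimensional real space and $\max(f_0,f_1)\ge0$ everywhere, then some
convex combination of $f_0$ and $f_1$ is positive semidefinite. We need two
consequences.

\begin{lemma}\label{lem:yuan}
Let $f_0,f_1$ be quadratic forms on a nonzero finite-dimensional real space.
\begin{enumerate}
\item[a)] If $\max(f_0(v),f_1(v))>0$ for all $v\ne0$, then
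$(1-\theta)f_0+\theta f_1\succ0$ for some $\theta\in(0,1)$.
\item[b)] Let $\mathcal I\subset\mathbb R$ be an interval. If for each $v\ne0$
there is $\alpha\in\mathcal I$ with $f_0(v)+\alpha f_1(v)>0$, then
$f_0+\alpha f_1\succ0$ for some $\alpha\in\mathcal I$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) By compactness of the unit sphere, Yuan's lemma applies to the forms
$f_i-\delta|\cdot|^2$ for a small $\delta>0$. Definiteness is an open
property, so $\theta$ can be moved into $(0,1)$.
b) By compactness, finitely many values of $\alpha$ serve all unit vectors.
For each $v$, the smallest or the largest of these values also serves, because
the dependence on $\alpha$ is affine. Apply a) to the two corresponding forms.
\end{proof}

\begin{lemma}[Projection lemma \cite{GA}]\label{lem:proj}
Let $M=M^\top$. There is a matrix $K$ with $M+\He(M_1^\top KM_2)\succ0$ if and
only if $M$ is positive definite on $\ker M_1$ and on $\ker M_2$.
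\end{lemma}

\section{Problem definition}

\subsection{The plant and the controller}
Consider the plant
\begin{equation}\label{eq:plant}
x^+=Ax+B_1w+Bu,\qquad z=C_1x+D_1w+Eu,\qquad y=Cx+Fw,
\end{equation}
with disturbance $w\in\mathbb R^{m_w}$, control input $u\in\mathbb R^m$,
performance output $z$ and measurement $y$. The superscript $+$ denotes the
value at the next time step. Only $A$ and $B$ are unknown. A \emph{controller}
is a sequence of arbitrary maps
\begin{equation}\label{eq:ctrl}
\col(x_c^+,u)=k_t(x_c,y),\qquad x_c\in\mathbb R^{n_t},\quad
x_c^+\in\mathbb R^{n_{t+1}},\quad t\ge0 .
\end{equation}
The dimensions $n_t\ge0$ need not be bounded. A \emph{linear} controller has
constant order and the form
\begin{equation}\label{eq:lin}
x_c^+=A_{c,t}x_c+B_{c,t}y,\qquad u=C_{c,t}x_c+D_{c,t}y .
\end{equation}
In this case we write the closed loop as $\xi^+=\tilde A_t\xi+\tilde B_tw$,
$z=\tilde C_t\xi+\tilde D_tw$.

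\subsection{The data and the disturbance model}
The columns of $X_-$, $U_-$ and $X_+$ are $N$ recorded states, inputs and
successor states. They satisfy $X_+=AX_-+BU_-+B_1W_-$ for an unknown matrix
$W_-$ with
\begin{equation}\label{eq:noise}
\begin{pmatrix}I&W_-\end{pmatrix}\Phi\begin{pmatrix}I&W_-\end{pmatrix}^\top
\succeq0,\qquad
\Phi=\begin{pmatrix}\Phi_{11}&\Phi_{12}\\ \Phi_{12}^\top&\Phi_{22}\end{pmatrix},
\end{equation}
where $\Phi=\Phi^\top$ is known. Let $\Sigma$ be the set of pairs $(A,B)$ for
which such a $W_-$ exists.

\begin{assumption}
Throughout, $\Phi_{22}\prec0$ and $\Sigma\neq\emptyset$.
\end{assumption}

In \cite{KJL} it is also assumed that $B_1$ has full column rank and that
$\Psi:=\col(X_-,U_-)$ has full row rank. We need neither assumption.

\subsection{The set of consistent plants}
The next two lemmas are proved in the Appendix. The first is standard
\cite{vW23,BDT}. Define
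\[
H=\begin{pmatrix}H_{11}&H_{12}\\H_{12}^\top&H_{22}\end{pmatrix}
:=\begin{pmatrix}B_1&X_+\\0&-\Psi\end{pmatrix}\Phi
\begin{pmatrix}B_1&X_+\\0&-\Psi\end{pmatrix}^{\!\top},
\qquad H_{11}\in\mathbb R^{n\times n}.
\]

\begin{lemma}\label{lem:set}
Let $\Psi$ have full row rank. Put $(A_s\ \ B_s)=-H_{12}H_{22}^{-1}$ and
$(G_x\ \ G_u)=(-H_{22})^{-1/2}$, where $A_s$ and $G_x$ have $n$ columns, and
factor $H_{11}-H_{12}H_{22}^{-1}H_{12}^\top=LL^\top$. Then
$\im L\subset\im B_1$ and
\[
\Sigma=\{(A_s+L\Delta G_x,\;B_s+L\Delta G_u):\|\Delta\|\le1\}.
\]
\end{lemma}

If $\Psi$ does not have full row rank, then $\Sigma$ is unbounded. Call a
controller \emph{admissible} if, for each fixed $(t,\xi,w)$, the vector
$Ax+Bu$ is bounded as $(A,B)$ ranges over $\Sigma$. As in the state-feedback
case \cite{vW20}, this forces $\col(x,u)$ to lie in $\im\Psi$.

\begin{lemma}\label{lem:rank}
Let the columns of $\col(M_x,M_u)$ be a basis of $\ker\Psi^\top\ne\{0\}$, and
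let those of $M_\perp$ be a basis of $\ker M_u^\top$. If the linear equations
\begin{equation}\label{eq:D0}
M_u^\top D_0C=-M_x^\top,\qquad D_0F=0
\end{equation}
have no solution, no controller is admissible. If $D_0$ is a solution, every
admissible controller has the form $u=D_0y+M_\perp\bar u$, where $\bar u$ is
the output of a controller \eqref{eq:ctrl} with the same state. This
substitution replaces $(A,B,C_1,E)$ in \eqref{eq:plant} by
\[
(A+BD_0C,\ BM_\perp,\ C_1+ED_0C,\ EM_\perp).
\]
It maps $\Sigma$ onto the consistent set of the data $(X_+,X_-,\bar U_-)$,
where $\bar U_-=M_\perp^\dagger(U_--D_0CX_-)$, and $\col(X_-,\bar U_-)$ has
full row rank.
\end{lemma}

\subsection{The control problem}

\begin{problem}\label{prob}
We consider two goals.
\begin{enumerate}
\item[a)] Find a controller \eqref{eq:ctrl}, a regular storage function and
$\varepsilon>0$ such that
\begin{equation}\label{eq:diss}
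V_{t+1}(\xi^+)-V_t(\xi)\le s(w,z)-\varepsilon(|x|^2+|u|^2+|w|^2)
\end{equation}
for all $t$, $\xi$, $w$ and all $(A,B)\in\Sigma$.
\item[b)] Given $\mu>0$, find a linear controller \eqref{eq:lin}, a bounded
sequence $\Omega_t\succ0$ and $\varepsilon>0$ such that, for all $t$ and all
$(A,B)\in\Sigma$,
\begin{equation}\label{eq:h2}
\Omega_{t+1}\succeq\tilde A_t\Omega_t\tilde A_t^\top+\tilde B_t\tilde B_t^\top
+\varepsilon I,\qquad
\limsup_{M\to\infty}\frac1M\sum_{i=0}^{M-1}j_i<\mu^2,
\end{equation}
where $j_i=\tr(\tilde C_i\Omega_i\tilde C_i^\top+\tilde D_i\tilde D_i^\top)$.
\end{enumerate}
\end{problem}

In b), $\Omega_t$ bounds the state covariance for zero initial state and unit
white noise $w$. Hence the mean power of $z$ is below $\mu^2$.

Every solution of a) or b) is admissible. Under the substitution of
Lemma~\ref{lem:rank}, the forms $|x|^2+|u|^2$ and $|x|^2+|\bar u|^2$ bound
each other up to constant factors. Thus either \eqref{eq:D0} is unsolvable and
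so is Problem~\ref{prob}, or the problem is equivalent to one with full-rank
data, possibly with $m=0$. \emph{From now on this reduction is understood to
have been made}, and we use the notation of Lemma~\ref{lem:set}.

\section{Controller synthesis}

Fix a period $T\ge1$. The unknowns are scalars $\alpha_t>0$, symmetric
$n\times n$ matrices $X_t,Y_t$, and matrices
$\hat A_t,\hat B_t,\hat C_t,D_{c,t}$, all indexed modulo $T$. Define
\begin{gather*}
\mathbf X_t=\begin{pmatrix}Y_t&I\\I&X_t\end{pmatrix},\qquad
\mathbf A_t=\begin{pmatrix}A_sY_t+B_s\hat C_t&A_s+B_sD_{c,t}C\\
\hat A_t&X_{t+1}A_s+\hat B_tC\end{pmatrix},\\
\mathbf B_t=\begin{pmatrix}B_1+B_sD_{c,t}F\\X_{t+1}B_1+\hat B_tF\end{pmatrix},
\qquad \mathbf L_t=\begin{pmatrix}L\\X_{t+1}L\end{pmatrix},\qquad
\mathbf D_t=D_1+ED_{c,t}F,\\
\mathbf C_t=\begin{pmatrix}C_1Y_t+E\hat C_t&C_1+ED_{c,t}C\end{pmatrix},\qquad
\mathbf G_t=\begin{pmatrix}G_xY_t+G_u\hat C_t&G_x+G_uD_{c,t}C\end{pmatrix},
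\end{gather*}
and consider the inequalities
\begin{equation}\label{eq:PS}\tag{PS}
\Pi_t:=\begin{pmatrix}
\mathbf X_t&\star&\star&\star&\star&\star\\
-S\mathbf C_t&-Q-\He(S\mathbf D_t)&\star&\star&\star&\star\\
0&0&\alpha_t^{-1}I&\star&\star&\star\\
\mathbf A_t&\mathbf B_t&\mathbf L_t&\mathbf X_{t+1}&\star&\star\\
R^{1/2}\mathbf C_t&R^{1/2}\mathbf D_t&0&0&I&\star\\
\mathbf G_t&G_uD_{c,t}F&0&0&0&\alpha_tI
\end{pmatrix}\succ0,\quad 0\le t<T .
\end{equation}
For fixed $\alpha_0,\dots,\alpha_{T-1}$ these are LMIs.

\begin{theorem}\label{thm:main}
For the supply rate \eqref{eq:supply}, the following statements are
equivalent.
\begin{enumerate}
\item[i)] Problem~\ref{prob}a has a solution.
\item[ii)] The inequalities \eqref{eq:PS} are feasible for some $T$.
\item[iii)] For some $T$, Problem~\ref{prob}a is solved by a $T$-periodic
linear controller of order $n$ with a $T$-periodic quadratic storage function,
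and the closed loop is exponentially stable for all $(A,B)\in\Sigma$.
\end{enumerate}
The possible periods in ii) and iii) are the same. If the matrices $P_t$ of a
solution in i) are $T$-periodic, then ii) holds with this $T$. In general, it
holds with some $T\le\lceil8nc/\varepsilon\rceil^{n(n+1)}$.

Given a solution of \eqref{eq:PS}, put $U_t=Y_t^{-1}-X_t$. A storage function
$|\xi|^2_{P_t}$ and a controller for iii) are given by
\begin{equation}\label{eq:rec}
\begin{gathered}
P_t=\begin{pmatrix}X_t&U_t\\U_t&-U_t\end{pmatrix},\qquad
C_{c,t}=\hat C_tY_t^{-1}-D_{c,t}C,\qquad
B_{c,t}=U_{t+1}^{-1}(\hat B_t-X_{t+1}B_sD_{c,t}),\\
A_{c,t}=U_{t+1}^{-1}\bigl(\hat A_t-X_{t+1}(A_sY_t+B_s\hat C_t)\bigr)Y_t^{-1}
-B_{c,t}C .
\end{gathered}
\end{equation}
\end{theorem}

The proof rests on a lemma about a single time step. Let $P\succ0$ and
$P'\succ0$ be the storage matrices before and after the step, possibly of
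different sizes. Let $X,Y,X',Y'$ be the leading $n\times n$ blocks of
$P,P^{-1},P',(P')^{-1}$. By Lemma~\ref{lem:set}, as $(A,B)$ ranges over
$\Sigma$, the successor states are exactly
\begin{equation}\label{eq:d}
x^+=A_sx+B_su+B_1w+Ld
\end{equation}
with $|d|\le|q|$, where $q=G_xx+G_uu$. For a linear law
$\col(x_c^+,u)=K\col(x_c,y)$ and $\alpha>0$, we regard $d$ in \eqref{eq:d} as
a free variable and put
\[
\mathcal D(\xi,w,d)=|\xi|_P^2-|\xi^+|_{P'}^2+s(w,z)+\alpha^{-1}(|d|^2-|q|^2).
\]
We also need two forms that do not involve the controller. On the space of all
$(x,w,d)$ with $Cx+Fw=0$, let
\[
\mathcal F(X,X',\alpha)=|x|_X^2-|A_sx+B_1w+Ld|_{X'}^2+s(w,C_1x+D_1w)
+\alpha^{-1}(|d|^2-|G_xx|^2).
\]
Write $g=R^{1/2}\zeta-S^\top w$. On the space of all $(x,w,\eta,\zeta,\kappa)$
with $B_s^\top\eta+E^\top g+G_u^\top\kappa=0$, let
\begin{align*}
\mathcal C(Z,Y',\alpha)={}&|x|_Z^2+|\eta|_{Y'}^2+2\eta^\top(A_sx+B_1w)
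-w^\top Qw+|\zeta|^2\\
&+2g^\top(C_1x+D_1w)+2\kappa^\top G_xx+\alpha(|\kappa|^2-|L^\top\eta|^2).
\end{align*}
Both forms are nondecreasing in their first argument.

\begin{lemma}\label{lem:step}
\begin{enumerate}
\item[a)] For fixed $\alpha>0$, there is a matrix $K$ with $\mathcal D\succ0$
if and only if
\begin{equation}\label{eq:FC}
\mathcal F(X,X',\alpha)\succ0,\qquad\mathcal C(Y^{-1},Y',\alpha)\succ0 .
\end{equation}
\item[b)] Suppose that an arbitrary map $\col(x_c^+,u)=k(x_c,y)$ with
$k(0,0)=0$ achieves
\begin{equation}\label{eq:strict}
|\xi|_P^2-|\xi^+|_{P'}^2+s(w,z)>0\quad\text{for all }(\xi,w)\ne0,\
(A,B)\in\Sigma .
\end{equation}
Then \eqref{eq:FC} holds for some $\alpha>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) With new variables $\bar\eta=\col(\eta,\eta_c)$, $\zeta$ and $\kappa$, put
\begin{align*}
\mathcal L&=\mathcal D+|\bar\eta+P'\xi^+|^2_{(P')^{-1}}+|\zeta+R^{1/2}z|^2
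+\alpha|\kappa+\alpha^{-1}q|^2\\
&=|\xi|_P^2+|\bar\eta|^2_{(P')^{-1}}+2\bar\eta^\top\xi^+-w^\top Qw+|\zeta|^2
+2g^\top z+\alpha^{-1}|d|^2+\alpha|\kappa|^2+2\kappa^\top q .
\end{align*}
The first line shows that $\mathcal L\succ0$ if and only if
$\mathcal D\succ0$. In the second line, $K$ enters only through the term
\begin{equation}\label{eq:Kterm}
2\col(\eta_c,\;B_s^\top\eta+E^\top g+G_u^\top\kappa)^\top K\col(x_c,y).
\end{equation}
On the subspace where $\col(x_c,y)=0$, minimizing $\mathcal L$ over
$(\bar\eta,\zeta,\kappa)$ gives $\mathcal F(X,X',\alpha)$. On the subspace
where the left factor in \eqref{eq:Kterm} vanishes, minimizing over $(x_c,d)$
gives $\mathcal C(Y^{-1},Y',\alpha)$, because
$\min_{x_c}|\xi|_P^2=|x|^2_{Y^{-1}}$. Both minimizations are strictly convex.
The claim now follows from Lemma~\ref{lem:proj}.

b) The set $\mathcal I=\{\alpha>0:\mathcal F(X,X',\alpha)\succ0\}$ is an
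interval, since $\mathcal F$ is affine in $\alpha^{-1}$. Take any nonzero
$v=(x^\circ,w^\circ,\eta^\circ,\zeta^\circ,\kappa^\circ)$ in the domain of
$\mathcal C$. Let $x_c^\circ$ minimize $|\col(x^\circ,x_c)|_P^2$, and put
$b=\col(x_c^\circ,Cx^\circ+Fw^\circ)$. Choose a matrix $K$ with $Kb=k(b)$,
which is possible also when $b=0$. Consider the subspace
\[
\mathcal E=\{(\xi,w):\col(x_c,y)\in\mathbb Rb\}.
\]
Each nonzero element of $\mathcal E$ is a multiple of one with
$\col(x_c,y)\in\{0,b\}$, where $K$ and $k$ agree. By homogeneity, the linear
law $K$ satisfies \eqref{eq:strict} on $\mathcal E$.

Now let $(\xi,w,d)\ne0$ with $(\xi,w)\in\mathcal E$. Either $|d|^2-|q|^2>0$,
or $|d|\le|q|$. In the second case $(\xi,w)\ne0$, and the left side of
\eqref{eq:strict}, evaluated with \eqref{eq:d}, is positive.
Lemma~\ref{lem:yuan}a therefore gives a value $\alpha_v>0$ for which
$\mathcal D$, and hence $\mathcal L$, is positive definite on the subspace
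defined by $(\xi,w)\in\mathcal E$.

This subspace contains all vectors with $\col(x_c,y)=0$, so
$\alpha_v\in\mathcal I$. It also contains the vector formed from $v$,
$x_c^\circ$, $\eta_c=0$ and $d=-\alpha_vL^\top\eta^\circ$. There $\mathcal L$
equals the value of $\mathcal C(Y^{-1},Y',\alpha_v)$ at $v$, which is
therefore positive. Since $v$ was arbitrary and $\mathcal C$ is affine in
$\alpha$, Lemma~\ref{lem:yuan}b gives one $\alpha\in\mathcal I$ with
$\mathcal C(Y^{-1},Y',\alpha)\succ0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step 1 proves sufficiency and eliminates the controller from \eqref{eq:PS}.
Steps 2--4 prove necessity: we pass to a quadratic storage function, obtain
the multipliers, and close a cycle.

\emph{Step 1.} Consider a linear controller and matrices $P_t\succ0$. Let
$(X_t\ \ U_t)$ and $(Y_t\ \ \Gamma_t)$ be the first block rows of $P_t$ and
$P_t^{-1}$. Then
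\[
\mathcal Y_t:=\begin{pmatrix}Y_t&I\\ \Gamma_t^\top&0\end{pmatrix}
\quad\text{satisfies}\quad
P_t\mathcal Y_t=\begin{pmatrix}I&X_t\\0&U_t^\top\end{pmatrix},\qquad
\mathcal Y_t^\top P_t\mathcal Y_t=\mathbf X_t .
\]
Following \cite{SGC}, set
\begin{equation}\label{eq:cov}
\begin{gathered}
\hat C_t=D_{c,t}CY_t+C_{c,t}\Gamma_t^\top,\qquad
\hat B_t=X_{t+1}B_sD_{c,t}+U_{t+1}B_{c,t},\\
\hat A_t=X_{t+1}(A_sY_t+B_s\hat C_t)
+U_{t+1}(B_{c,t}CY_t+A_{c,t}\Gamma_t^\top).
\end{gathered}
\end{equation}
Let $\mathcal D_t,\mathcal L_t$ be the forms $\mathcal D,\mathcal L$ of step
$t$, with $(P,P',\alpha)=(P_t,P_{t+1},\alpha_t)$. For
$\xi=\mathcal Y_t\col(\xi_1,\xi_2)$ we have $x=Y_t\xi_1+\xi_2$,
$u=\hat C_t\xi_1+D_{c,t}(C\xi_2+Fw)$ and
\[
X_{t+1}x^++U_{t+1}x_c^+
=\hat A_t\xi_1+X_{t+1}(A_s\xi_2+B_1w+Ld)+\hat B_t(C\xi_2+Fw).
\]
Substitute also $\bar\eta=P_{t+1}\mathcal Y_{t+1}\eta'$. Then $\Pi_t$ is the
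matrix of $\mathcal L_t$ in the variables
$(\xi_1,\xi_2,w,d,\eta',\zeta,\kappa)$.

If $X_t\succ Y_t^{-1}\succ0$, the matrix $P_t$ in \eqref{eq:rec} is positive
definite and has $\Gamma_t=Y_t$. In this case $\mathcal Y_t$ is invertible,
and \eqref{eq:rec} inverts \eqref{eq:cov}. Thus $\Pi_t\succ0$ is equivalent to
$\mathcal D_t\succ0$. By Lemma~\ref{lem:step}a, given $X_t,Y_t,\alpha_t$ can
be completed to a solution of \eqref{eq:PS} if and only if, for all $t$ modulo
$T$,
\begin{equation}\label{eq:elim}
\mathcal F(X_t,X_{t+1},\alpha_t)\succ0,\qquad
\mathcal C(Y_t^{-1},Y_{t+1},\alpha_t)\succ0,\qquad X_t\succ Y_t^{-1}\succ0 .
\end{equation}

Suppose ii) holds. Then $\mathcal D_t\succ0$, and there are only finitely many
such forms. Hence $\mathcal D_t\ge\varepsilon(|\xi|^2+|u|^2+|w|^2)$ for some
$\varepsilon>0$. Since $|d|\le|q|$ on $\Sigma$, we obtain \eqref{eq:diss}. For
$w=0$ we have $s\le0$, which gives exponential stability. This proves iii)
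with the same period, and iii) implies i).

\emph{Step 2.} Suppose i) holds, with $P_t$ as in \eqref{eq:reg}. Fix $t$ and
a pair $(x_c,y)$ such that $y=Cx+Fw$ for some $(x,w)$. For $h>0$ put
$\col(p_h,u_h)=h^{-1}k_t(hx_c,hy)$. Apply \eqref{eq:diss} at $(h\xi,hw)$ and
divide by $h^2$. By \eqref{eq:reg} and $R\succeq0$, for small $h$,
\[
c_{t+1}|p_h|^2+\varepsilon|u_h|^2\le\text{const}\cdot(1+|u_h|).
\]
So $\col(p_h,u_h)$ converges along some sequence $h\downarrow0$. Call the
limit $k(x_c,y)$, and put $k(x_c,y)=0$ if $y\notin\im(C\ \ F)$. The same
sequence serves all $(x,w)$ with this measurement and all $(A,B)\in\Sigma$.
Passing to the limit with \eqref{eq:reg}, we find that the law $k$ achieves
\begin{equation}\label{eq:quad}
|\xi^+|^2_{P_{t+1}}-|\xi|^2_{P_t}\le s(w,z)-\varepsilon(|x|^2+|u|^2+|w|^2)
\end{equation}
for all $(\xi,w)$ and all $(A,B)\in\Sigma$. Taking $(\xi,w)=0$ gives
$k(0,0)=0$.

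\emph{Step 3.} Let $X_t,Y_t$ be the leading blocks of $P_t,P_t^{-1}$, and let
$Z_t=Y_t^{-1}$. Taking $w=0$ in \eqref{eq:quad} gives
$|\xi|_{P_t}^2\ge\varepsilon|x|^2$. Hence
\[
\varepsilon I\preceq Z_t\preceq X_t\preceq cI .
\]
For $\delta>0$, the matrix $P=P_t+\diag(-\frac\varepsilon2I_n,\delta I)$ is
positive definite, and \eqref{eq:quad} implies \eqref{eq:strict} for this $P$
and $P'=P_{t+1}$. As $\delta\to0$, the inverse of the leading block of
$P^{-1}$ tends to $Z_t-\frac\varepsilon2I$. Take $\delta$ small. Then
Lemma~\ref{lem:step}b and monotonicity give $\alpha_t>0$ with
\begin{equation}\label{eq:chain}
\mathcal F(X_t-\tfrac\varepsilon4I,X_{t+1},\alpha_t)\succ0,\qquad
\mathcal C(Z_t-\tfrac\varepsilon4I,Y_{t+1},\alpha_t)\succ0 .
\end{equation}

\emph{Step 4.} The pair $(X_t,Z_t)$ is determined by $n(n+1)$ entries in
$[-c,c]$. Split this range into $\lceil8nc/\varepsilon\rceil$ equal intervals.
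By the pigeonhole principle, there are times
$0\le t_1<t_2\le\lceil8nc/\varepsilon\rceil^{n(n+1)}$ with
\[
\|X_{t_1}-X_{t_2}\|\le\varepsilon/4,\qquad\|Z_{t_1}-Z_{t_2}\|\le\varepsilon/4 .
\]
If $P_t$ is $T$-periodic, take $t_1=0$ and $t_2=T$ instead. Replace
$(X_{t_1},Z_{t_1})$ by $(X_{t_2},Z_{t_2})$. By \eqref{eq:chain} and
monotonicity, the first two inequalities in \eqref{eq:elim} then hold
cyclically for $t_1\le t<t_2$. They are strict and finite in number, so they
survive the addition of a small positive multiple of $I$ to every $X_t$. This
gives the third inequality. By Step 1, ii) holds with $T=t_2-t_1$.
\end{proof}

\begin{remark}
For $T=1$ and full-rank data, the equivalence of ii) and iii) is
\cite[Thm.~IV.1]{KJL}. Theorem~\ref{thm:main} strengthens it already at this
period. If the inequality of \cite{KJL} is infeasible, then no controller
\eqref{eq:ctrl} satisfies \eqref{eq:diss} with a time-invariant regular
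storage function. Among regular storage functions, any improvement must come
from time dependence.
\end{remark}

\begin{theorem}\label{thm:h2}
Problem~\ref{prob}b has a solution if and only if, for some $T$, the
inequalities \eqref{eq:PS} with $(Q,S,R)=(-I,0,0)$ are feasible together with
\begin{equation}\label{eq:h2lmi}
\begin{pmatrix}\Lambda_t&\mathbf C_t&\mathbf D_t\\
\star&\mathbf X_t&0\\ \star&\star&I\end{pmatrix}\succ0\quad(0\le t<T),\qquad
\sum_{t=0}^{T-1}\tr\Lambda_t<T\mu^2 ,
\end{equation}
where the $\Lambda_t$ are symmetric unknowns. A solution is then given by
\eqref{eq:rec} and $\Omega_t=P_t^{-1}$.
\end{theorem}

\begin{proof}
For this supply and $P_t=\Omega_t^{-1}$, inequality \eqref{eq:strict} at step
$t$ says that
\[
\|P_{t+1}^{1/2}(\tilde A_tP_t^{-1/2}\ \ \tilde B_t)\|<1,\quad\text{that is,}
\quad
\Omega_{t+1}\succ\tilde A_t\Omega_t\tilde A_t^\top+\tilde B_t\tilde B_t^\top
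\quad\text{on }\Sigma.
\]
The matrix in \eqref{eq:h2lmi} is obtained from
\begin{equation}\label{eq:h2aux}
\begin{pmatrix}\Lambda_t&\tilde C_t&\tilde D_t\\
\star&P_t&0\\ \star&\star&I\end{pmatrix}
\end{equation}
by congruence with $\diag(I,\mathcal Y_t,I)$. The matrix \eqref{eq:h2aux} is
positive definite if and only if
$\Lambda_t\succ\tilde C_t\Omega_t\tilde C_t^\top+\tilde D_t\tilde D_t^\top$.
Sufficiency follows from these facts, Step 1 above and the compactness of
$\Sigma$.

Conversely, let \eqref{eq:h2} hold. The sequence $\Omega_t$ has an
accumulation point. So there are a time $t_1$ and arbitrarily large times
$t_2$ with $\|\Omega_{t_1}-\Omega_{t_2}\|<\varepsilon$. For a large such
$t_2$, the mean of $j_t$ over $t_1\le t<t_2$ is below $\mu^2$. Replacing
$\Omega_{t_2}$ by $\Omega_{t_1}$ gives a cycle on which \eqref{eq:strict}
holds. Lemma~\ref{lem:yuan}a gives $\alpha_t>0$ with $\mathcal D_t\succ0$.
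Choose $\Lambda_t$ so that \eqref{eq:h2aux} is positive definite and the trace
bound holds.

Append $n$ controller states with zero rows and columns in \eqref{eq:lin}, and
replace $P_t$ by $\diag(P_t,I_n)$. All inequalities remain strict. After a
small perturbation of the $P_t$, each $\Gamma_t$ has full row rank. Then
$\mathcal Y_t$ has full column rank, and the substitutions of Step 1 give
\eqref{eq:PS} and \eqref{eq:h2lmi}.
\end{proof}

The next result lowers the number of search parameters from $T$ to $T-1$ in a
special case. For other structural reductions in scaled $H_\infty$ synthesis,
see \cite{IHR}.

\begin{proposition}\label{prop:less}
Consider the $H_\infty$ supply. Suppose that $F=0$, $D_1=0$ and $L=rB_1$ for
some $r\ge0$. (Such a factor $L$ always exists if $m_w=1$.) Then \eqref{eq:PS}
is feasible if and only if there are $\sigma_1,\dots,\sigma_{T-1}>0$ for
which, with $\sigma_0=1$ and additional scalar unknowns $\theta,\beta_t$, the
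following LMIs are feasible:
\[
\begin{pmatrix}
\mathbf X_t&\star&\star&\star&\star\\
0&\sigma_t^{-1}I&\star&\star&\star\\
\mathbf A_t&\mathbf B_t&\mathbf X_{t+1}&\star&\star\\
\mathbf C_t&0&0&\theta I&\star\\
\mathbf G_t&0&0&0&\beta_tI
\end{pmatrix}\succ0,\qquad
\gamma^{-2}\theta+r^2\beta_t=\sigma_t,\qquad 0\le t<T .
\]
\end{proposition}

\begin{proof}
The inputs $w$ and $d$ affect $\xi^+$, $z$ and $q$ only through $v=w+rd$. For
fixed $v$, the minimum of $\gamma^2|w|^2+\alpha_t^{-1}|d|^2$ is
$|v|^2/\omega_t$, where $\omega_t=\gamma^{-2}+r^2\alpha_t$. Put
$\theta=1/\omega_0$, $\beta_t=\theta\alpha_t$ and $\sigma_t=\theta\omega_t$.
After division by $\theta$, the condition $\mathcal D_t\succ0$ becomes
\[
|\xi|^2_{P_t/\theta}-|\xi^+|^2_{P_{t+1}/\theta}+\sigma_t^{-1}|v|^2
-\theta^{-1}|z|^2-\beta_t^{-1}|q|^2>0\quad\text{for all }(\xi,v)\neq0 .
\]
Scaling preserves the form of $P_t$ in \eqref{eq:rec}. So the substitutions of
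Step 1, applied to $P_t/\theta$, turn this condition into the stated LMI.
Conversely, the LMIs force $\theta,\beta_t>0$, and the argument is reversed by
setting $\alpha_t=\beta_t/\theta$.
\end{proof}

We close this section with two results on when a longer period helps. The
first gives a test that can exclude all periods at once. It also shows that
longer periods give nothing under state feedback.

\begin{proposition}\label{prop:avg}
If \eqref{eq:PS} is feasible for some $T$, there are $X\succ Y^{-1}\succ0$ and
$0<\alpha'\le\alpha$ with $\mathcal F(X,X,\alpha')\succ0$ and
$\mathcal C(Y^{-1},Y,\alpha)\succ0$. If moreover $C=I$ and $F=0$, then
\eqref{eq:PS} is feasible with $T=1$.
\end{proposition}

\begin{proof}
The first inequality in \eqref{eq:elim} is affine in
$(X_t,X_{t+1},\alpha_t^{-1})$. After the substitution $x=Y_t\bar x$, the
second is affine in $(Y_t,Y_{t+1},\alpha_t)$. The third is
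$\mathbf X_t\succ0$. Average them over one period. This gives the first claim,
where $X,Y,\alpha$ are arithmetic means and $\alpha'$ is the harmonic mean of
the $\alpha_t$.

If $C=I$ and $F=0$, then $\mathcal F$ does not depend on its first argument.
Since $X_{t+1}\succ Y_{t+1}^{-1}$, we have
$\mathcal F(\cdot,Y_{t+1}^{-1},\alpha_t)\succ0$. By Schur complements, this is
equivalent to positive definiteness of
\[
|\eta|^2_{Y_{t+1}}+2\eta^\top B_1w+s(w,D_1w)-\alpha_t|L^\top\eta|^2
\]
in $(\eta,w)$. Averaging gives $\mathcal F(\cdot,Y^{-1},\alpha)\succ0$. Hence
\eqref{eq:elim} holds with $T=1$ and $X=Y^{-1}+\delta I$ for small $\delta>0$.
\end{proof}

The necessary condition in Proposition~\ref{prop:avg} is an LMI in
$(X,Y,\alpha,1/\alpha')$, of the type known from gain scheduling \cite{Pac}.
The second result concerns data that determine $A$ much more accurately than
$B$. Let $\mathcal B=\{B_s+L\Delta G_u:\|\Delta\|\le1\}$.

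\begin{proposition}\label{prop:rec}
Suppose that $\rank CL=\rank L$, and that $((I-JC)A_s)^\nu=0$ for some matrix
$J$ and integer $\nu\ge1$. Let $T>\nu$. Suppose that a matrix $K$, a matrix
$P\succ0$ and numbers $h_0,h_1>0$ satisfy
\[
\|A_s\|_P\le h_0,\qquad\|A_s+BK\|_P\le h_1\ \text{ for all }B\in\mathcal B,
\qquad h_0^\nu h_1^{T-\nu}<1 .
\]
Then there are $\tau,\gamma>0$, not depending on $G_x$, such that
\eqref{eq:PS} is feasible with period $T$ for the $H_\infty$ supply with level
$\gamma$ whenever $\|G_x\|\le\tau$.
\end{proposition}

\begin{proof}
In each period, call the first $T-\nu$ steps active and the remaining $\nu$
steps idle. Put $(K_t,J_{t+1})=(K,L(CL)^\dagger)$ if step $t$ is active, and
$(K_t,J_{t+1})=(0,J)$ if it is idle. Use the controller
\[
\hat x=x_c+J_t(y-Cx_c),\qquad u=K_t\hat x,\qquad x_c^+=A_s\hat x+B_su .
\]
First let $A=A_s$, $B\in\mathcal B$ and $w=0$, and put
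$e=\hat x-x=(I-J_tC)(x_c-x)$. In active steps $(I-J_{t+1}C)L=0$, and in idle
steps $u=0$. In both cases,
\[
e^+=(I-J_{t+1}C)A_se,\qquad x^+=(A_s+BK_t)x+BK_te .
\]
The error vanishes after $\nu$ consecutive idle steps. Hence
$\varphi_t(e)=\sum_{i\ge0}|e(t+i)|^2$, with $e(t)=e$, is a $T$-periodic
quadratic form, and $\varphi_{t+1}(e^+)=\varphi_t(e)-|e|^2$.

Let $h(t)$ be $h_1$ in active steps and $h_0$ in idle steps, and let
$\pi=h_0^\nu h_1^{T-\nu}<1$. The recursion $a_0=1$,
$a_{t+1}h(t)^2=\pi^{2/T}a_t$ defines positive $T$-periodic weights. Since
$\pi^{2/T}<1$, there are $b_1,b_2>0$ with
\[
a_{t+1}|x^+|_P^2-a_t|x|_P^2\le-b_1|x|^2+b_2|e|^2 .
\]
Also $|\xi^+|^2\le\text{const}\cdot(|x|^2+|e|^2)$. So, for small $\delta>0$,
the positive definite quadratic forms
\[
V_t(\xi)=a_t|x|_P^2+(b_1+b_2)\varphi_t(e)+\delta|\xi|^2
\]
satisfy $V_{t+1}(\xi^+)-V_t(\xi)\le-\delta|\xi|^2$ for all $B\in\mathcal B$.

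Every $(A,B)\in\Sigma$ has $B\in\mathcal B$ and $\|A-A_s\|\le\|L\|\|G_x\|$.
For small $\tau$ and arbitrary $w$, we therefore get
$V_{t+1}(\xi^+)-V_t(\xi)\le-\frac\delta2|\xi|^2+\text{const}\cdot|w|^2$ on
$\Sigma$. As $u$ and $z$ are linear in $(\xi,w)$, a large multiple of $V_t$
satisfies \eqref{eq:diss} for large $\gamma$. Theorem~\ref{thm:main} completes
the proof.
\end{proof}

If $(A_s,C)$ is observable, a suitable $J$ exists with $\nu=n$. If a state
feedback quadratically stabilizes $\{A_s\}\times\mathcal B$, we can take
$h_1<1$, and the last hypothesis holds for large $T$. Thus, when in addition
$\rank CL=\rank L$ and $A$ is identified accurately enough, periodic output
feedback tolerates the same uncertainty in $B$ as this state feedback. No
minimum-phase assumption is needed.

\section{EXAMPLE}

For $0<\rho\le2/5$, consider the plant with true matrices
\[
A=\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad
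B=B_1=\begin{pmatrix}1\\1\end{pmatrix},\qquad
C=\begin{pmatrix}\rho&1\end{pmatrix},\qquad F=0,\qquad z=\col(x,u),
\]
and the $H_\infty$ supply. The transfer function from $u$ to $y$ is
$\rho/(\lambda-2)+1/\lambda$. Its zero is $\lambda_0=2/(1+\rho)\ge10/7$.

For an integer $\ell\ge1$, record one trajectory of length $N=\ell+3$ from
$x(0)=\col(0,2^\ell)$, with $u(1)=1$ and all other inputs zero. The actual
disturbance is zero, but the designer knows only that $W_-W_-^\top\le r^2$,
where $0<r<1$. Since $x(1)=0$ and $x(\ell+2)=\col(2^\ell,0)$, we have
$\Psi\Psi^\top=\diag(X_-X_-^\top,1)$ with $X_-X_-^\top\succeq4^\ell I$. Hence
$(A_s,B_s)$ is the true pair, and
\[
L=rB_1,\qquad G_u=\col(0,0,1),\qquad G_u^\top G_x=0,\qquad
\|G_x\|\le2^{-\ell}.
\]
In particular, $\Sigma$ contains $(A_s,(1+\delta)B_s)$ for all $|\delta|\le r$.

\begin{theorem}\label{thm:ex}
For these data, the following hold.
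\begin{enumerate}
\item[a)] If $r\ge\rho$, no LTI controller of any order stabilizes all systems
in $\Sigma$.
\item[b)] If $(2r)^{2T}<r^2$, then \eqref{eq:PS} is feasible with period $T$
for all sufficiently large $\ell$ and $\gamma$.
\item[c)] If \eqref{eq:PS} is feasible with period $T$ for some $\ell$ and
$\gamma$, then $(2r)^{2T}<r^2+2\rho^2$.
\item[d)] If $r\ge1/2$, no controller satisfies \eqref{eq:diss} with any
nonnegative functions $V_t$, regular or not, even if it measures $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Suppose such a controller exists. Write its transfer function as
$p_1/p_2$, where $p_2$ is its characteristic polynomial. For the plant
$(A_s,(1+\delta)B_s)$, the closed-loop characteristic polynomial is
\[
\chi_\delta=\lambda(\lambda-2)p_2-(1+\delta)(1+\rho)(\lambda-\lambda_0)p_1 .
\]
Thus $\chi_\delta/\chi_0=1+\delta f$, where
$f=-(1+\rho)(\lambda-\lambda_0)p_1/\chi_0$ is analytic in $|\lambda|>1$, with
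$f(2)=1$ and $f(\lambda_0)=f(\infty)=0$. Stability for all $|\delta|\le\rho$
implies that $\rho f$ maps $|\lambda|>1$ into
$\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$. The map
$\omega\mapsto2\omega/(1+\omega^2)$ takes the unit disc conformally onto this
set. Let $\phi$ be its inverse. The Schwarz lemma, applied to $\phi(\rho f)$
with its two zeros, gives
\[
\phi(\rho)\le\frac12\cdot\frac{2-\lambda_0}{2\lambda_0-1}
=\frac{\rho}{3-\rho}<\frac\rho2 .
\]
This contradicts $\rho=2\phi(\rho)/(1+\phi(\rho)^2)\le2\phi(\rho)$.

b) The hypothesis says that $2(2r)^{T-1}<1$, so $T\ge2$. We apply
Proposition~\ref{prop:rec}. We have $CL\ne0$, and $J=\col(1/\rho,0)$ gives
$(I-JC)A_s=0$, so $\nu=1$. Take $K=(-2\ \ 0)$ and $P=\diag(1,\iota)$ with
$\iota>0$. Then $h_0=2$ and $h_1=2\sqrt{r^2+\iota(1+r)^2}$ are valid bounds,
and $h_0h_1^{T-1}<1$ for small $\iota$.

c) We use \eqref{eq:elim}. Put $e_1=\col(1,0)$ and $a=\col(1,-\rho)$, and
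define
\[
\mathsf x_t=a^\top X_ta,\qquad\mathsf y_t=e_1^\top Y_te_1,\qquad
\theta_t=\alpha_tr^2/\mathsf y_{t+1}.
\]
From $\mathbf X_t\succ0$ we get $\mathsf x_t\mathsf y_t>1$. The principal
submatrix
$\bigl(\begin{smallmatrix}\alpha_t^{-1}&r\\r&\mathsf y_{t+1}\end{smallmatrix}\bigr)$
of $\Pi_t$ gives $\theta_t<1$. Evaluate $\mathcal C$ at $x=-2Y_te_1$,
$\eta=e_1$, $\kappa=-G_u$, $w=0$, $\zeta=0$. This gives
$4\mathsf y_t<\mathsf y_{t+1}+\alpha_t(1-r^2)$, and therefore
\[
4r^2\,\mathsf y_t/\mathsf y_{t+1}<r^2+\theta_t(1-r^2)\le\min(1,r^2+\theta_t).
\]
Multiplying over one period yields $(2r)^{2T}<r^2+\min_t\theta_t$.

Next evaluate $\mathcal F$ at $x=a$, $w=0$, $d=-\rho\lambda_0/r$. Here $Ca=0$
and $A_sa+Ld=\lambda_0a$, so
\[
\lambda_0^2\mathsf x_{t+1}<\mathsf x_t+\frac{\rho^2\lambda_0^2}{\alpha_tr^2}.
\]
Choose $t$ so that $\mathsf x_{t+1}$ is maximal. Then
$\theta_t<\alpha_tr^2\mathsf x_{t+1}<\rho^2/(1-\lambda_0^{-2})<2\rho^2$.

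d) Let $w=0$ and $x_1(0)=1$. The identity
$3(2x_1+\frac12u)-(2x_1+\frac32u)=4x_1$ shows that, for every $u$, one of
$\delta=\pm\frac12$ gives $|x_1^+|\ge|x_1|$. Make this choice at every step.
Since $V_t$ is common to all of $\Sigma$, it decreases by at least
$\varepsilon$ per step along this sequence. This contradicts $V_t\ge0$.
\end{proof}

For $T\ge2$, the condition in b) reads $r<r_T:=2^{-T/(T-1)}$. For instance,
with $\rho=0.01$ every LTI controller fails at $r=0.01$. For large $\ell$ and
$\gamma$, period two succeeds at any $r<0.25$, and period three at any
$r<0.35$. The ratio of the tolerable noise bounds is unbounded as $\rho\to0$.
The thresholds $r_T$ increase to $1/2$, which is optimal by d).

Finally, put $r_1=0$, let $T\ge1$, and take $r_T<r<r_{T+1}$. For small $\rho$,
part c) excludes all periods up to $T$, whereas b) applies to $T+1$. Hence the
period in Theorem~\ref{thm:main} cannot be bounded in terms of the plant
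dimensions alone.

\section{CONCLUSIONS}

We have given an exact condition for output-feedback dissipativity from noisy
input-state data of any rank. It covers arbitrary controllers, supply rates
with $R\succeq0$, and regular storage functions common to all consistent
systems. In this setting, periodic linear controllers of the plant order are
always sufficient, while LTI controllers can be worse by an arbitrarily large
factor in noise tolerance. The cost is a search over the period and over one
scalar per step. The necessity statements of Theorem~\ref{thm:main} do not
cover storage functions that depend on the system or that lack a second-order
expansion at the origin.

\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:set}}
We use the standard fact that $M_1M_1^\top\preceq M_2M_2^\top$ if and only if
$M_1=M_2\Delta$ for some $\Delta$ with $\|\Delta\|\le1$. By completing the
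square, \eqref{eq:noise} reads
$(W_--W_0)(-\Phi_{22})(W_--W_0)^\top\preceq MM^\top$ for suitable $W_0$ and
$M$. By the stated fact, the products $B_1W_-$ are then exactly the matrices
$\Theta$ with
\[
(\Theta-B_1W_0)(-\Phi_{22})(\Theta-B_1W_0)^\top\preceq B_1MM^\top B_1^\top .
\]
For $\Theta=X_+-(A\ \ B)\Psi$, this is
$(I\ \ A\ \ B)H(I\ \ A\ \ B)^\top\succeq0$. Since
$H_{22}=\Psi\Phi_{22}\Psi^\top\prec0$, completing the square again and using
the same fact gives the description of $\Sigma$. Finally, the difference of
two elements of $\Sigma$, multiplied by $\Psi$, has its image in $\im B_1$. As
$\Psi$ has full row rank, $\im L\subset\im B_1$. \qed

\subsection{Proof of Lemma~\ref{lem:rank}}
For any matrix $\Theta$, adding $\Theta(M_x^\top\ \ M_u^\top)$ to $(A\ \ B)$
preserves membership in $\Sigma$. An admissible controller therefore satisfies
\begin{equation}\label{eq:range}
M_x^\top x+M_u^\top u=0\quad\text{for all }(t,\xi,w).
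\end{equation}
If $M_uv=0$, then \eqref{eq:range} gives $M_xv=0$, and so $v=0$. Thus $M_u$
has full column rank. For fixed $t$ and $x_c$, \eqref{eq:range} shows that
$M_x^\top x$ depends only on $Cx+Fw$. Hence
$(M_x^\top\ \ 0)=-\Theta_0(C\ \ F)$ for some $\Theta_0$, and
$D_0=M_u(M_u^\top M_u)^{-1}\Theta_0$ solves \eqref{eq:D0}.

Now let $D_0$ be any solution of \eqref{eq:D0}. Then $M_u$ again has full
column rank, and $D_0y=D_0Cx$. Equation \eqref{eq:range} becomes
$M_u^\top(u-D_0y)=0$, so $u=D_0y+M_\perp\bar u$ with
$\bar u=M_\perp^\dagger(u-D_0y)$. In the same way,
$M_u^\top(U_--D_0CX_-)=0$, so
\[
\Psi=\Xi\,\col(X_-,\bar U_-),\qquad
\Xi=\begin{pmatrix}I&0\\D_0C&M_\perp\end{pmatrix}.
\]
The matrix $\col(X_-,\bar U_-)$ has $n+m-\dim\ker\Psi^\top=\rank\Psi$ rows, so
it has full row rank. Since $\Xi$ has full column rank, the map
$(A\ \ B)\mapsto(A\ \ B)\Xi$ is onto. It preserves the residual of the data
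equation, and hence maps $\Sigma$ onto the new consistent set. \qed

\begin{thebibliography}{99}\small
\bibitem{vW20} H.~J. van Waarde, J.~Eising, H.~L. Trentelman and M.~K.
Camlibel, ``Data informativity: A new perspective on data-driven analysis and
control,'' \emph{IEEE Trans. Autom. Control}, vol.~65, 2020.
\bibitem{vW22} H.~J. van Waarde, M.~K. Camlibel and M.~Mesbahi, ``From noisy
data to feedback controllers: Nonconservative design via a matrix S-lemma,''
\emph{IEEE Trans. Autom. Control}, vol.~67, 2022.
\bibitem{vW23} H.~J. van Waarde, M.~K. Camlibel, J.~Eising and H.~L.
Trentelman, ``Quadratic matrix inequalities with applications to data-based
control,'' \emph{SIAM J. Control Optim.}, vol.~61, 2023.
\bibitem{BDT} A.~Bisoffi, C.~De Persis and P.~Tesi, ``Data-driven control via
Petersen's lemma,'' \emph{Automatica}, vol.~145, 2022.
\bibitem{KJL} P.~Kristovi\'c, A.~Joki\'c and M.~Lazar, ``Dynamic
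output-feedback controller synthesis for dissipativity and $H_2$ performance
from noisy input-state data,'' arXiv:2507.06788.
\bibitem{KJL2} P.~Kristovi\'c, A.~Joki\'c and M.~Lazar, ``Output-feedback
controller synthesis for dissipativity and $H_2$ performance of autoregressive
systems from noisy input-output data,'' arXiv:2604.01347.
\bibitem{KJL3} P.~Kristovi\'c, A.~Joki\'c and M.~Lazar, ``Dynamic
output-feedback controller synthesis for dissipativity and $H_2$ performance
from noisy input-output data,'' arXiv:2605.26751.
\bibitem{RK} M.~A. Rotea and P.~P. Khargonekar, ``Stabilization of uncertain
systems with norm bounded uncertainty: A control Lyapunov function approach,''
\emph{SIAM J. Control Optim.}, vol.~27, 1989.
\bibitem{KGP} P.~P. Khargonekar, T.~T. Georgiou and A.~M. Pascoal, ``On the
robust stabilizability of linear time-invariant plants with unstructured
uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~32, 1987.
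\bibitem{KPT} P.~P. Khargonekar, K.~Poolla and A.~Tannenbaum, ``Robust control
of linear time-invariant plants using periodic compensation,'' \emph{IEEE
Trans. Autom. Control}, vol.~30, 1985.
\bibitem{FG} B.~A. Francis and T.~T. Georgiou, ``Stability theory for linear
time-invariant plants with periodic digital controllers,'' \emph{IEEE Trans.
Autom. Control}, vol.~33, 1988.
\bibitem{EPA} Y.~Ebihara, D.~Peaucelle and D.~Arzelier, ``Periodically
time-varying memory state-feedback controller synthesis for discrete-time
linear systems,'' \emph{Automatica}, vol.~47, 2011.
\bibitem{GA} P.~Gahinet and P.~Apkarian, ``A linear matrix inequality approach
to $H_\infty$ control,'' \emph{Int. J. Robust Nonlinear Control}, vol.~4,
1994.
\bibitem{SGC} C.~Scherer, P.~Gahinet and M.~Chilali, ``Multiobjective
output-feedback control via LMI optimization,'' \emph{IEEE Trans. Autom.
Control}, vol.~42, 1997.
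\bibitem{DL} G.~E. Dullerud and S.~Lall, ``A new approach for analysis and
synthesis of time-varying systems,'' \emph{IEEE Trans. Autom. Control},
vol.~44, 1999.
\bibitem{KT} P.~P. Khargonekar and A.~Tannenbaum, ``Non-Euclidian metrics and
the robust stabilization of systems with parameter uncertainty,'' \emph{IEEE
Trans. Autom. Control}, vol.~30, 1985.
\bibitem{Yuan} Y.~Yuan, ``On a subproblem of trust region algorithms for
constrained optimization,'' \emph{Math. Program.}, vol.~47, 1990.
\bibitem{IHR} T.~Iwasaki et al., ``Computational complexity reduction in
scaled $H_\infty$ synthesis,'' \emph{Automatica}, vol.~33, 1997.
\bibitem{Pac} A.~Packard, ``Gain scheduling via linear fractional
transformations,'' \emph{Systems Control Lett.}, vol.~22, 1994.
\end{thebibliography}

\end{document}
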